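# The Limit of Dual Sparsity for Maximum Entropy Discrimination with Symmetric Priors on Random Gaussian Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum entropy discrimination Markov networks (MaxEnDNet) are described as dual sparse for every prior, and as both primal and dual sparse for the Laplace prior. We determine exactly how much dual sparsity the choice of prior can provide on a standard benchmark: $N$ examples with $K$ independent Gaussian features, binary labels independent of the features, and $K/N\to\delta$. We allow every prior that is invariant under permutations and sign changes of the weights, and every permutation-invariant slack function. Both may be chosen after seeing the data. Our results are as follows. 1) The least possible fraction of support vectors converges to the value of an explicit two-variable program. 2) With a linear slack function and data-tuned hyperparameters, this limit is attained by a Gaussian prior for $\delta\le1/2$, a uniform prior for $1/2<\delta\le\delta_\star\approx1.47$, and a Laplace prior for $\delta>\delta_\star$. 3) For $1/2<\delta<\delta_\star$ every Laplace prior is strictly suboptimal and optimal models have dense weights. Above $\delta_\star$, more than half of their weights are negligible. 4) The limiting fraction of examples that can avoid being support vectors is asymptotic to $0.3238\ldots/(\ln\delta\,\ln\ln\delta)$ for large $\delta$. The main tool is a sharp Gaussian inequality for odd monotone Lipschitz functions.

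## 1. Introduction

One attraction of max-margin learning is dual sparsity: the fitted model depends only on the examples with nonzero Lagrange multipliers. Zhu and Xing (2009) combined max-margin Markov networks (M³N; Taskar et al., 2003) with maximum entropy discrimination (Jaakkola et al., 1999). In their framework, MaxEnDNet, a prior over the weights determines the regularizer. They argue from complementary slackness that MaxEnDNet is dual sparse, and they add primal sparsity by choosing a Laplace prior.

Complementary slackness does not say how many constraints are active, and this number depends on the prior. So how few support vectors can the best prior achieve? And does a prior that promotes primal sparsity also promote dual sparsity?

In this paper we answer both questions for the random patterns of Cover (1965) and Gardner (1988), where the features are Gaussian and independent of the labels. This model isolates the effect of irrelevant features, which the Laplace prior is meant to suppress. We require the prior to treat all features and both signs alike. Some such restriction is needed, since a prior that singles out coordinates can discard features and so choose its own dimension.

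Existing analyses of this model fix a regularizer and a loss. We optimize over both and obtain the exact answer at every ratio $\delta=\lim K/N$. The Laplace prior cannot be improved when $\delta>\delta_\star\approx1.47$. Between $1/2$ and $\delta_\star$ it is beaten by the uniform prior on a cube, whose fitted weights are not sparse at all. We make no claim about data whose labels depend on the features.

Section 2 fixes the model. Section 3 states the main theorem and proves the lower bound, and Section 4 constructs the matching models. Section 5 relates primal to dual sparsity. Section 6 discusses related work and Section 7 concludes. Cited results and deferred proofs are in the appendices.

## 2. Preliminaries

Let $x^1,\dots,x^N$ be independent $\mathcal N(0,I_K)$ vectors, independent of the labels $y^i\in\{\pm1\}$. Take the discriminant $F(x,y;w)=y\,w^\top x/2$ and the 0/1 loss. The matrix $X$ with rows $y^ix^i$ has independent standard normal entries, and the MaxEnDNet problem is

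$$\text{P1:}\qquad \min_{p,\ \xi\ge0}\ KL(p\|p_0)+U(\xi)\quad\text{s.t.}\quad X\mu\ge\mathbf 1-\xi,\qquad \mu=\langle w\rangle_p .$$

Write $\alpha$ for the multipliers and $\eta=X^\top\alpha$. The optimality conditions, in which both minima are finite, are:

- **(K1)** $p$ minimizes $KL(p\|p_0)-\eta^\top\langle w\rangle_p$ among distributions with a finite mean.
- **(K2)** $\xi$ minimizes $U(\xi)-\alpha^\top\xi$ over $\xi\ge0$.
- **(K3)** $\alpha\ge0$, $X\mu\ge\mathbf 1-\xi$, and $\alpha^\top(X\mu-\mathbf 1+\xi)=0$.

**Definition 1 (Symmetric fit).** A *symmetric fit* is a solution of (K1)–(K3) with $\alpha\ne0$ and $\mu\neq0$, where $p_0$ is invariant under signed permutations of the coordinates and $U$ is invariant under permutations. Both may depend on $X$, and $p_0$ need not be a product measure. The *support fraction* is $|\{i:\alpha_i>0\}|/N$.

For the linear slack function $U(\xi)=C\sum_i\xi_i$, conditions (K2) and (K3) amount to

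$$0\le\alpha_i\le C,\qquad \alpha_i=0\ \text{ if }(X\mu)_i>1,\qquad \alpha_i=C\ \text{ if }(X\mu)_i<1. \tag{1}$$

We use $C=\infty$ for the hard margin. A hard-margin fit is also a fit for every finite $C\ge\max_i\alpha_i$.

The standard normal prior gives $\mu=\eta$, which is the M³N. The Laplace prior, proportional to $e^{-\sqrt\lambda\|w\|_1}$, gives (Zhu and Xing, 2009, Corollary 7)

$$\mu_k=\frac{2\eta_k}{\lambda-\eta_k^2},\qquad \eta_k^2<\lambda. \tag{2}$$

The model also covers sequences of $L$ binary labels with independent Gaussian node features, no edge features, Hamming loss and linear slack. The optimal slack of a sequence is the sum of the hinge losses of its positions. So P1 becomes the problem above, with the $NL$ positions as examples.

**Notation.** Throughout, $K/N\to\delta\in(0,\infty)$ and $\|\cdot\|$ is the Euclidean norm. Let $Z$ be standard normal, with density $\varphi$, distribution function $\Phi$ and tail $\bar\Phi$, and let $G=|Z|$. The function $\nu(x)=E[Z-x\mid Z>x]$ is positive and strictly decreasing, and $\varphi(x)/\bar\Phi(x)=x+\nu(x)$ is strictly increasing.

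A *contraction* will mean a nondecreasing 1-Lipschitz function. For contractions, integration by parts gives $E[ZA(Z)]=EA'(Z)$, and $E[G\rho(G)]=E\rho'(G)$ if $\rho(0)=0$. For a vector $v$, we write $v^\downarrow$ for its decreasing rearrangement and $v^*$ for that of $(|v_k|)_k$.

## 3. The Limit of Dual Sparsity

For $m\in(0,1]$, define $t$ and $\theta$ by $\Pr(G>t)=m=\Pr(G<\theta)$, and put

$$H_L(m)=E(G-t)_+^2,\qquad H_U(m)=E\min(G,\theta)^2,\qquad \Gamma(m)=\begin{cases}H_L(m)/m,& m\le 1/2,\\ H_U(m)/m,& m> 1/2.\end{cases}$$

For $c\in(0,\infty]$, let $A_{\kappa,c}(x)=\min\{(x+\kappa)_+,c\}$ and

$$P(\kappa,c)=E[ZA_{\kappa,c}(Z)]=\Phi(c-\kappa)-\Phi(-\kappa),\qquad S(\kappa,c)=EA_{\kappa,c}(Z)^2.$$

**Definition 2 (Scalar program).** With $P=P(\kappa,c)$ and $S=S(\kappa,c)$, let

$$\text{P2:}\qquad f_\star(\delta)=\min_{\kappa\ge0,\ 0<c\le\infty}\Phi(\kappa)\quad\text{s.t.}\quad P\le\delta,\qquad S\,\Gamma(P/\delta)\ge P .$$

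The ratio $r(\kappa)=S(\kappa,\infty)/P(\kappa,\infty)=1+\kappa\,\nu(-\kappa)$ increases strictly from $1$ to $\infty$ on $[0,\infty)$. Define $\kappa_\star$ by $r(\kappa_\star)\Gamma(1/2)=1$, and let $\delta_\star=2\Phi(\kappa_\star)>1$. Numerically, $\kappa_\star\approx0.627$ and $\delta_\star\approx1.47$.

**Theorem 3 (Optimal dual sparsity).** For every $\delta>0$ and $\varepsilon>0$, the following hold with probability tending to one.

(a) Every symmetric fit has support fraction at least $f_\star(\delta)-\varepsilon$.

(b) Some symmetric fit with linear slack has support fraction at most $f_\star(\delta)+\varepsilon$. It can be chosen as follows.

| Range | Prior | Chosen from the data |
|---|---|---|
| $\delta\le1/2$ | standard normal | a large $C$ |
| $1/2<\delta\le\delta_\star$ | uniform on $[-b,b]^K$ | $b$, with a hard margin |
| $\delta>\delta_\star$ | Laplace with $\lambda=N^2$ | $C$ |

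The three ranges come from the following description of P2.

**Proposition 4 (Solution to P2).** The minimum in P2 is attained. Let $\kappa^\circ$ be the optimal $\kappa$.

(a) If $\delta\le1/2$, the system $P=S=\delta$ has a unique solution $(\kappa,c)$ with $\kappa\geq0$, and this solution is optimal.

(b) If $\delta>1/2$, the equation
$$r(\kappa)\,\Gamma(\Phi(\kappa)/\delta)=1 \tag{3}$$
has a unique root $\kappa_h\ge0$, and $m_h:=\Phi(\kappa_h)/\delta<1$. Moreover $0<\kappa^\circ\le\kappa_h$, and the last constraint of P2 is tight at every optimal pair.

(c) If $1/2<\delta\le\delta_\star$, then $\kappa^\circ=\kappa_h$ and $m_h\ge1/2$. If also $\delta<\delta_\star$, every optimal pair has $P/\delta>1/2$.

(d) If $\delta>\delta_\star$, every optimal pair has $P/\delta\le m_h<1/2$.

*Proof.* See Appendix B.4. ∎

For example, $f_\star(1/2)=1/2$ and $f_\star(1)\approx0.651$. Gardner's equation $S(\kappa,\infty)=\delta$ for the hard-margin M³N gives the larger fraction $0.681$ at $\delta=1$.

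### 3.1 Aligned Pairs and Their Profiles

The lower bound uses only one property of a symmetric fit. Call $(\alpha,\mu)$ *aligned* if $\alpha\ge0$, both vectors are nonzero, and

$$\alpha^\top X(\sigma\mu)\ \le\ \alpha^\top X\mu\ \le\ (\pi\alpha)^\top X\mu \tag{4}$$

for every signed permutation $\sigma$ and every permutation $\pi$.

Every symmetric fit is aligned. For the first inequality, compare $p$ with its image under $\sigma$ in (K1). For the second, (K2) gives $(\pi\alpha)^\top\xi\le\alpha^\top\xi$, so by (K3),
$$(\pi\alpha)^\top X\mu\ge(\pi\alpha)^\top(\mathbf 1-\xi)\ge\alpha^\top(\mathbf 1-\xi)=\alpha^\top X\mu .$$
In particular, (1) implies the second inequality.

Define quantile vectors $\bar g\in\mathbb R^K$ and $\bar h\in\mathbb R^N$ by $\Pr(G>\bar g_k)=k/(K+1)$ and $\bar\Phi(\bar h_i)=i/(N+1)$.

**Lemma 5 (Uniform comparison).** There is $\tau=o(\sqrt N)$ such that, with probability tending to one, all unit vectors $u\in\mathbb R^K$ and $a\in\mathbb R^N$ satisfy
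$$\|(Xu)^\downarrow-\bar h\|\le\bar g^\top u^*+\tau,\qquad \|(X^\top a)^*-\bar g\|\le\bar h^\top a^\downarrow+\tau .$$

*Proof.* See Appendix B.1. ∎

Call $X$ *typical* if it satisfies these inequalities, has full rank, has $X^\top\mathbf 1\ne0$, and, when $\delta>1/2$, admits a solution of $X\mu\ge\mathbf 1$. By Lemma 5 and Cover's theorem, $X$ is typical with probability tending to one. It therefore suffices to prove each claim along some subsequence of an arbitrary sequence of typical matrices. We work with such a sequence from now on.

For an aligned pair, put
$$a=\frac{\alpha}{\|\alpha\|},\quad u=\frac{\mu}{\|\mu\|},\quad z=Xu,\quad v=X^\top a,\quad \omega=\bar g^\top u^*,\quad s=\bar h^\top a^\downarrow .$$
Here $\omega>0$, $s\ge0$, and both are $O(\sqrt N)$.

**Proposition 6 (Profiles).** Every sequence of aligned pairs has a subsequence along which the following holds. There are contractions $\rho:[0,\infty)\to[0,\infty)$, with $\rho(0)=0$, and $A:\mathbb R\to[0,\infty)$ such that the empirical laws converge, weakly and in second moments:
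$$(s|u_k|,|v_k|)_k\to(\rho(G),\,G-\rho(G)),\qquad(\omega a_i,z_i)_i\to(A(Z),\,A(Z)-Z).$$
The numbers $m=E[G\rho(G)]\le1$, $q=E\rho(G)^2$, $P=E[ZA(Z)]$ and $S=EA(Z)^2$ satisfy
$$P=\delta m,\qquad P^2=\delta qS. \tag{5}$$

*Proof.* By (4) and the rearrangement inequality, $|u|$ and $|v|$ are similarly ordered, and so are $a$ and $-z$. With $V=a^\top Xu$ and $y=(-z)^\downarrow$, we have $V=(u^*)^\top v^*=-(a^\downarrow)^\top y$. Lemma 5, applied to $-u$ and $a$, gives
$$s+V=(a^\downarrow)^\top(\bar h-y)\le\|\bar h-y\|\le\omega+\tau,$$
$$\omega-V=(u^*)^\top(\bar g-v^*)\le\|\bar g-v^*\|\le s+\tau .$$
Each line shows that the other is nearly tight: $s+V\ge\omega-\tau$ and $\omega-V\ge s-\tau$. Expanding squares,
$$\|\bar h-y-\omega a^\downarrow\|^2\le4\omega\tau+\tau^2=o(N),\qquad\|\bar g-v^*-su^*\|^2\le4s\tau+\tau^2=o(N).$$
So the empirical laws of $\omega a_i-z_i$ and $s|u_k|+|v_k|$ converge, with second moments, to those of $Z$ and $G$.

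Each of two similarly ordered sequences is a contraction of their sum. Hence $\omega a_i=A_N(\omega a_i-z_i)$ and $s|u_k|=\rho_N(s|u_k|+|v_k|)$ for nonnegative contractions with $\rho_N(0)=0$. The values $A_N(0)$ are bounded because $\sum_i(\omega a_i)^2=O(N)$. The Arzelà–Ascoli theorem gives locally uniform subsequential limits $A$ and $\rho$, and uniform linear growth gives the stated convergence.

Finally, $\omega^2/N\to S$ and $s^2/N\to\delta q$. The quantity $s\omega/N=\bar h^\top(\omega a^\downarrow)/N=\bar g^\top(su^*)/N$ tends to both $P$ and $\delta m$. This gives (5). ∎

Each limit law has its entire curve as support. So every point of the curve is a limit of data points, a fact we use below.

### 3.2 Two Extremal Inequalities

The profiles $A$ and $\rho$ interact only through (5), so we can optimize them separately. The first inequality explains why linear slack is optimal.

**Lemma 7 (Optimal dual profile).** Let $A\not\equiv0$ be a contraction vanishing on $(-\infty,-\kappa]$, where $\kappa\in\mathbb R$. Suppose $EA(Z)^2\ge P:=E[ZA(Z)]$. Then $\kappa\ge0$ and $EA(Z)\ge E(Z-\kappa)_+$. Moreover, there is $c$ with $P(\kappa,c)=P$, and
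$$EA(Z)^2\le S(\kappa,c),$$
with equality only if $A=A_{\kappa,c}$.

*Proof.* See Appendix B.2. ∎

In particular, values $S\ge P>0$ determine the pair $(\kappa,c)$. Indeed, if two pairs with $\kappa_1<\kappa_2$ gave the same values, the lemma applied to $A_{\kappa_1,c_1}$ at $\kappa_2$ would give a strict inequality.

The second inequality identifies the optimal priors.

**Theorem 8 (Optimal primal profile).** Let $\rho$ be a contraction on $[0,\infty)$ with $\rho(0)=0$ and $E[G\rho(G)]=m>0$. Then
$$E\rho(G)^2\le m\,\Gamma(m).$$
For $m<1/2$, equality holds only for the soft threshold $(x-t)_+$. For $m>1/2$, it holds only for the clip $\min(x,\theta)$. The functions $H_L(m)/m$, $H_U(m)/m$ and $\Gamma(m)$ are continuous and strictly increasing, with $\Gamma(1/2)>1/2$ and $\Gamma(1)=1$.

*Proof (sketch).* A maximizer has slope 0 or 1 almost everywhere. If the slope switches twice, sliding both switching points increases the objective to second order. This leaves two candidates, whose values cross only at $m=1/2$. The full proof is in Appendix B.3. ∎

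### 3.3 The Lower Bound

*Proof of Theorem 3(a).* Take aligned pairs whose support fractions have limit superior at most $\Phi(\kappa)$, for some real $\kappa$, and pass to their profiles. By the portmanteau theorem, $\Pr(A(Z)=0)\ge\bar\Phi(\kappa)$. So $A$ vanishes on $(-\infty,-\kappa]$.

We first exclude $A\equiv0$. In that case the law of the $z_i$ tends to that of $Z$. Fix $f\in(\Phi(\kappa),1)$. For large $N$, the $j$ smallest entries of $z$ have a negative sum for every $1\le j\le fN$. The vector $a$ is a nonnegative combination of indicators of such sets, so $a^\top z<0$. But (4) with $\sigma=-I$ gives $a^\top z\ge0$.

Thus $A$ is not constant and $P>0$. By (5), $Sq/m=P$. Since $q\le m$, we get $S\ge P$. Lemma 7 and Theorem 8 now give $\kappa\ge0$ and a value $c$ with
$$P(\kappa,c)=P=\delta m\le\delta,\qquad S(\kappa,c)\,\Gamma(m)\ \ge\ Sq/m=P. \tag{6}$$
So $(\kappa,c)$ is feasible for P2, and $\Phi(\kappa)\ge f_\star(\delta)$. ∎

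Only (4) was used. The bound therefore also applies when the KL term is replaced by a convex regularizer invariant under signed permutations, as in the $L_1$-M³N.

## 4. Priors That Attain the Limit

We first find the dual profile of a model with linear slack.

**Lemma 9 (Linear slack).** Consider aligned pairs satisfying (1), with profiles $A$ and $\rho$. Suppose that $C=\infty$ throughout, or that $\rho\not\equiv0$. Then, along a subsequence, $1/\|\mu\|\to\kappa<\infty$ and $A=A_{\kappa,c}$ for some $c>0$, with $c=\infty$ in the first case. The fraction of examples with $(X\mu)_i\le1$ has limit superior at most $\Phi(\kappa)$.

*Proof.* Pass to limits $1/\|\mu\|\to\kappa$ and $\omega C/\|\alpha\|\to c$ in $[0,\infty]$. By (1), we have $A\le c$, with $A(x)=0$ where $A(x)-x>\kappa$, and $A(x)=c$ where $A(x)-x<\kappa$. So either $A$ is constant, or $\kappa<\infty$, $c>0$ and $A=A_{\kappa,c}$.

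If $C=\infty$, then $A(x)\ge x$. If $\rho\not\equiv0$, then $P>0$ by (5). In neither case is $A$ constant. The last claim follows from $\Pr(A(Z)-Z>\kappa)=\bar\Phi(\kappa)$ and the portmanteau theorem. ∎

The next three subsections prove Theorem 3(b).

### 4.1 Gaussian MaxEnDNet

Let $\delta\le1/2$, and suppose first that $X\mu\ge\mathbf 1$ has no solution. As $C\to\infty$ with $X$ fixed, the M³N solution tends to the least-norm minimizer $\mu$ of $\sum_i(1-(X\mu)_i)_+$. Optimality gives an $\alpha$ that satisfies (1) with $C=1$ and has $X^\top\alpha=0$. We have $\alpha\ne0$ because some margin is below one, and $\mu\ne0$ because $X^\top\mathbf 1\ne0$.

This pair is aligned and has $v=0$, so $\rho(x)=x$. Then (5) gives $P=S=\delta$, and Lemma 9 and Proposition 4(a) give $\kappa=\kappa^\circ$. An example with $(X\mu)_i>1$ also has margin above one in the M³N solution for all large $C$, so its multiplier is zero.

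If $X\mu\ge\mathbf 1$ is solvable, use the hard-margin M³N. Then $\Phi(\kappa)=P\le\delta\le1/2\le f_\star(\delta)$, and Lemma 9 again gives the claim.

### 4.2 Uniform MaxEnDNet

Let $1/2<\delta\le\delta_\star$ and $b_0=\min\{\|\mu\|_\infty:X\mu\ge\mathbf 1\}$. For $b>b_0$, the hard-margin dual under the uniform prior on $[-b,b]^K$ is
$$\max_{\alpha\ge0}\ \mathbf 1^\top\alpha-\sum_k\ln\frac{\sinh(b\eta_k)}{b\eta_k}.$$
Since $\mathbf 1^\top\alpha\le b_0\|\eta\|_1$, the objective tends to $-\infty$ as $\|\alpha\|\to\infty$. So there is a fit, with mean $\mu_b\in(-b,b)^K$.

Let $\mu$ be a limit point of $\mu_b$ as $b\downarrow b_0$. It solves the linear program defining $b_0$. Let $\alpha$ be an optimal multiplier for that program. Then (1) holds with $C=\infty$, and $X^\top\alpha$ is a subgradient of $\|\cdot\|_\infty$ at $\mu$. So the pair is aligned, and $v_k\ne0$ only if $|u_k|=\|u\|_\infty$.

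Pass to a limit $s\|u\|_\infty\to\theta\in[0,\infty]$. Then $\rho\le\theta$, with equality wherever $\rho(x)<x$. Thus $\rho(x)=\min(x,\theta)$. Lemma 9 and (5) give
$$m=\Phi(\kappa)/\delta,\qquad r(\kappa)\,H_U(m)/m=1 .$$
The last expression is strictly increasing in $\kappa$, and it equals one at $\kappa_h$ because $m_h\ge1/2$. Hence $\kappa=\kappa_h=\kappa^\circ$. Finally, choose $b$ with $\mu_b$ so close to $\mu$ that all margins above one stay above one.

### 4.3 Laplace MaxEnDNet

Let $\delta>\delta_\star$. Fix an optimal pair of P2, with values $P^\circ$ and $S^\circ$. Put $m^\circ=P^\circ/\delta<1/2$ and define $t^\circ$ by $\Pr(G>t^\circ)=m^\circ$. The Laplace dual is
$$\max_{0\le\alpha\le C}\ \mathbf 1^\top\alpha+\sum_k\ln(1-\eta_k^2/\lambda).$$
As $K>N$ and $X$ has full rank, the objective is strictly concave and has a bounded domain. Its maximizer is continuous in $C$, tends to zero with $C$, and is the hard-margin solution for large $C$.

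Let $t_N=\sqrt\lambda/\|\alpha\|$. Choose $C$ so that $t_N=t^\circ$ if this is possible. Otherwise use the hard margin, in which case $t_N>t^\circ$. Pass to a subsequence on which the same alternative always holds and $t_N\to t\in[t^\circ,\infty]$.

By (2), $|v_k|<t_N$, so $x-\rho(x)\le t$. In the first alternative this gives $\rho\not\equiv0$. Lemma 9 therefore applies in both alternatives. It shows that $1/\|\mu\|$ is bounded and $P>0$, so $\rho\not\equiv0$ in both. By (2) and $\lambda=N^2$,
$$0\le s|u_k|\Big(1-\frac{|v_k|}{t_N}\Big)\le\frac{s}{\sqrt\lambda\,\|\mu\|}\to0 .$$
Hence $x-\rho(x)=t$ wherever $\rho(x)>0$. So $t<\infty$ and $\rho(x)=(x-t)_+$.

In the hard-margin alternative, (5) gives $r(\kappa)H_L(m)/m=1$ with $m=\Phi(\kappa)/\delta$. Since $m_h<1/2$, the unique root is $\kappa_h$. Then $m=m_h\ge m^\circ$, so $t\le t^\circ$.

Thus $t=t^\circ$ in both alternatives. By (5) and the tightness in Proposition 4(b), $(P,S)=(P^\circ,S^\circ)$. These values determine $\kappa$, so $\kappa=\kappa^\circ$. Lemma 9 completes the proof of Theorem 3. ∎

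## 5. Primal Sparsity versus Dual Sparsity

The equality cases of Theorem 8 determine the shape of the weights in every model with optimal dual sparsity.

**Theorem 10 (Weights of optimal models).** Take typical matrices and symmetric fits whose support fractions tend to $f_\star(\delta)$. Consider any subsequential limit of the empirical law of $\sqrt K|\mu_k|/\|\mu\|$.

(a) If $\delta>\delta_\star$, it is the law of a multiple of $(G-t)_+$, with mass greater than $1/2$ at zero.

(b) If $1/2<\delta<\delta_\star$, it is the law of a multiple of $\min(G,\theta)$ with $0<\theta<\infty$, and has no mass at zero.

For each $\delta$ in the range of (b) there is $\varepsilon>0$ such that, with probability tending to one, every symmetric fit with a Laplace or Gaussian prior has support fraction at least $f_\star(\delta)+\varepsilon$.

*Proof.* Apply Section 3.3 with $\kappa=\kappa^\circ$. The pair in (6) is optimal, so Proposition 4(b) forces equality there. Hence $q=m\Gamma(m)$. By Proposition 4, $m<1/2$ in case (a) and $1/2<m<1$ in case (b). Theorem 8 identifies $\rho$, and $s^2/K\to q>0$ gives the normalization.

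If the last claim failed, some sequence of Laplace or Gaussian fits would have the profile in (b). For these priors $|\mu_k|/|\eta_k|$ is nondecreasing in $|\eta_k|$. So $|v_k|\le|v_l|$ implies $|u_k||v_l|\le|u_l||v_k|$. Let data points approach $(x,0)$ and $(\theta,x'-\theta)$, where $0<x<\theta<x'$. The limit is $x(x'-\theta)\le0$, a contradiction. ∎

When irrelevant features are very numerous, even the best symmetric prior leaves almost every example a support vector.

**Corollary 11 (Many irrelevant features).** As $\delta\to\infty$,
$$1-f_\star(\delta)\sim\frac{c_0}{\ln\delta\,\ln\ln\delta},\qquad c_0=\frac12\max_{x>0}\frac{x^2}{e^x-1}=0.3238\ldots$$

*Proof.* See Appendix B.5. ∎

A soft margin is needed to reach this rate, since (3) gives $\kappa_h^2\sim\ln\delta$ and so $\bar\Phi(\kappa_h)=\delta^{-1/2+o(1)}$.

## 6. Related Work

Steinwart (2003) and Bartlett and Tewari (2007) relate the fraction of support vectors to label noise for a fixed distribution. For dimension proportional to $N$, the Euclidean case was studied in statistical physics (Gardner, 1988; Dietrich et al., 1999; Buhot and Gordon, 2001). Hsu et al. (2021) and Ardeshir et al. (2021) study when every example is a support vector, and the latter give evidence that the $L_1$-SVM resists this longer than the Euclidean SVM. The rate $1/\ln(K/N)$ that enters Corollary 11 also appears in minimum $L_1$-norm interpolation (Wang et al., 2022; Kur and Pathak, 2026).

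For a fixed regularizer, equations like (5) are usually derived from the convex Gaussian min-max theorem (Thrampoulidis et al., 2015). Salehi et al. (2020) analyze $L_1$ and $L_\infty$ margin maximizers in this way, and Liang and Sur (2022) analyze the $L_1$ case. The description of symmetric convex penalties by scalar monotone 1-Lipschitz maps is also known (Celentano, 2021; Hu and Lu, 2022). Optimization over losses or penalties has been studied for estimation error (Bean et al., 2013; Celentano and Montanari, 2022).

Lemma 5 refines the Wasserstein bound on projections of Gaussian data in Montanari and Zhou (2022), which continues the work of Bickel et al. (2018). Applying it to both $X$ and $X^\top$ lets us treat all priors and slack functions on a single event.

By the variance identity in Appendix A, Theorem 8 solves a one-dimensional symmetric version of Borell's noise stability problem, averaged over the correlation. Heilman (2021) studies the symmetric problem at small correlation, and Barchiesi and Julin (2020) study a related perimeter problem. Second variation arguments are standard in that literature. We are not aware of earlier statements of Theorem 8, of the optimum $f_\star$, or of the transition at $\delta_\star$.

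## 7. Conclusions and Future Work

On random Gaussian patterns, we have found the least support fraction of MaxEnDNet over all symmetric priors and slack functions. The linear slack function cannot be improved. The Laplace prior cannot be improved for $\delta>\delta_\star$, but a uniform prior is strictly better for $1/2<\delta<\delta_\star$. The corresponding questions for informative labels and for networks with edge features are not settled here.

## Appendix A. Cited Results

**Gordon (1985).** Let $(B_{ij})$ and $(D_{ij})$ be finite centered Gaussian arrays. Suppose $EB_{ij}B_{ik}=ED_{ij}D_{ik}$ for all $i,j,k$, and $EB_{ij}B_{lk}\le ED_{ij}D_{lk}$ whenever $i\ne l$. Then, for any reals $\lambda_{ij}$,
$$\Pr(\forall i\,\exists j:B_{ij}\ge\lambda_{ij})\le\Pr(\forall i\,\exists j:D_{ij}\ge\lambda_{ij}).$$
The comparison extends by approximation to continuous processes and thresholds on compact index sets.

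**Borell (1985).** Let $Z,Z_t$ be jointly standard normal with correlation $t\in[0,1]$. If $g:\mathbb R\to[0,1]$ is measurable and $Eg(Z)=\bar\Phi(y)$, then $E[g(Z)g(Z_t)]\le\Pr(Z>y,Z_t>y)$. We combine this with the identity
$$\operatorname{Var}D(Z)=\int_0^1E[D'(Z)D'(Z_t)]\,dt$$
for Lipschitz $D$, which follows by expanding in Hermite polynomials.

**Cover (1965).** The system $X\mu\ge\mathbf 1$ is solvable with probability $2^{1-N}\sum_{k<K}\binom{N-1}{k}$. This tends to one if $\delta>1/2$.

## Appendix B. Proofs

### B.1 Proof of Lemma 5

Let $\mathcal T$ be a compact set of pairs $(u,z)$ with $\|u\|=1$. Let $g\in\mathbb R^K$, $h\in\mathbb R^N$ and $\zeta\in\mathbb R$ be standard normal and independent of each other and of $X$. Use Gordon's theorem with $i=(u,z)\in\mathcal T$, with $j=a$ on the unit sphere, and with
$$B=h^\top a-g^\top u,\qquad D=a^\top Xu+\zeta,\qquad \lambda=a^\top z+1 .$$
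The covariance of $D$ exceeds that of $B$ by $(1-a^\top a')(1-u^\top u')$, which is nonnegative and vanishes when $u=u'$. Taking complements and using $\Pr(\zeta\le0)=1/2$ gives
$$\Pr\big(\exists(u,z)\in\mathcal T:Xu=z\big)\le2\Pr\big(\exists(u,z)\in\mathcal T:\|z-h\|\le g^\top u+1\big).$$
This extends to closed $\mathcal T$ by exhaustion.

Take $\mathcal T=\{(u,z):\|u\|=1,\ \|z^\downarrow-\bar h\|\ge\bar g^\top u^*+\varepsilon\sqrt N\}$. By the rearrangement inequality, the event on the right implies
$$\|h^\downarrow-\bar h\|+\|g^*-\bar g\|+1\ge\varepsilon\sqrt N .$$
The left side is $o(\sqrt N)$ in probability, because the samples and the quantile vectors have the same limits in quadratic Wasserstein distance.

The second inequality follows in the same way for $X^\top$, using $\|v-g\|\ge\|v^*-g^*\|$ and $h^\top a\le(h^\downarrow)^\top a^\downarrow$. Finally let $\varepsilon\to0$ slowly. ∎

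### B.2 Proof of Lemma 7

Let $D(x)=(x+\kappa)_+-A(x)$. This is a contraction vanishing on $(-\infty,-\kappa]$. We omit the argument $Z$. Nondecreasing functions of $Z$ are nonnegatively correlated, so
$$EA^2=P+\kappa EA-E[AD]\le P+(\kappa-ED)\,EA. \tag{7}$$
Since $EA^2\ge P$ and $EA>0$, we get $0\le ED\le\kappa$. It follows that $EA\ge E(Z+\kappa)_+-\kappa=E(Z-\kappa)_+$.

Define $y\in(-\kappa,\infty]$ by $\bar\Phi(y)=ED'=\Phi(\kappa)-P$, and put $c=y+\kappa$. Then $P(\kappa,c)=P$, and $A_{\kappa,c}$ corresponds to $D_c(x)=(x-y)_+$. Expanding the square,
$$EA^2=E(Z+\kappa)_+^2-2\bar\Phi(y)+\big[(ED)^2-2\kappa ED\big]+\operatorname{Var}D .$$
Borell's theorem gives $\operatorname{Var}D\le\operatorname{Var}D_c$.

Next, $ED=E[D'\,\bar\Phi/\varphi]$, and $\bar\Phi/\varphi$ is strictly decreasing. Among slopes in $[0,1]$ with mean $\bar\Phi(y)$, this is uniquely minimized by the indicator of $(y,\infty)$. So $ED_c\le ED\le\kappa$, and the first inequality is strict unless $D=D_c$. The bracket is strictly decreasing in $ED$ on $[0,\kappa]$, which proves the lemma. ∎

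### B.3 Proof of Theorem 8

If $m=1$ then $\rho(x)=x$, so let $0<m<1$. Write $\gamma=2\varphi$ for the density of $G$. A maximizer $\rho$ exists by the Arzelà–Ascoli theorem and dominated convergence.

**Step 1: First variation.** Define
$$W(x)=\frac1{\gamma(x)}\int_x^\infty\rho\,\gamma .$$
Then $W$ is continuously differentiable, $0<W<1$, $W'=xW-\rho$, and $W'(0)=0$. For a Lipschitz perturbation $\psi$ with $\psi(0)=0$,
$$E(\rho+\psi)^2-E\rho^2=2E[\psi'W]+E\psi^2, \tag{8}$$
where all functions are evaluated at $G$.

By (8), $\rho'$ maximizes $E[\rho'W]$, for this fixed $W$, among slopes in $[0,1]$ with mean $m$. So there is $\beta\in(0,1)$ such that $\rho'=1$ almost everywhere on $\{W>\beta\}$ and $\rho'=0$ almost everywhere on $\{W<\beta\}$.

**Step 2: The set $\{W=\beta\}$ has no gaps.** Suppose $x_1<x_2$, $W(x_1)=W(x_2)=\beta$, and $W\ne\beta$ in between. We may assume $W>\beta$ there. Otherwise replace $\rho$ by $x-\rho$, which is a maximizer for $1-m$ and replaces $W$ by $1-W$.

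Let $p$ be the probability that $G\in(x_1,x_2)$, and let $\bar x$ be the conditional mean of $G$ on this interval. Put
$$d_1=\bar x-x_1,\quad d_2=x_2-\bar x,\quad\gamma_j=\gamma(x_j),\quad\nu=\nu(x_2),\quad\chi=\gamma_2/\gamma_1 .$$
On the interval, $\rho$ has slope one and $\int\rho\gamma=\beta(\gamma_1-\gamma_2)=\beta p\bar x$. Hence $\rho(x)=x-(1-\beta)\bar x$ there, and
$$W'(x_1)=(1-\beta)d_1>0,\qquad W'(x_2)=-(1-\beta)d_2<0 .$$
In particular, $x_1>0$ and $\rho'=0$ just to the left of $x_1$.

Monotonicity of $\rho$ gives $\beta=W(x_2)\ge\rho(x_2)/(x_2+\nu)$. Since $\rho(x_2)=\beta x_2+(1-\beta)d_2$, this is
$$1-\beta\le\frac{\nu}{\nu+d_2}. \tag{9}$$

Now raise the slope to one on an interval of probability $\epsilon$ ending at $x_1$. Lower it to zero on an interval of probability $\epsilon$ ending at $x_2$. This preserves $m$. Multiplied by $\gamma_2/\epsilon^2$, the two terms on the right of (8) tend, as $\epsilon\to0$, to
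$$-(1-\beta)(\chi d_1+d_2)\qquad\text{and}\qquad Q:=\frac{\chi p}{\gamma_1}+(1-\chi)^2\,\frac{\Pr(G>x_2)}{\gamma_2}.$$

Integration by parts gives
$$0<\int_{x_1}^{x_2}(x-\bar x)^2\gamma=p-d_1\gamma_1-d_2\gamma_2 .$$
The same computation on $(x_2,\infty)$ gives $\Pr(G>x_2)>\nu\gamma_2$. Therefore
$$Q>\chi d_1+\chi^2d_2+(1-\chi)^2\nu\ \ge\ \chi d_1+\frac{d_2\nu}{d_2+\nu}\ \ge\ (1-\beta)(\chi d_1+d_2).$$
The middle step is Cauchy–Schwarz and the last is (9). So the perturbation increases $E\rho^2$, a contradiction.

**Step 3: Two candidates.** By Step 2, the closed set $\{W=\beta\}$ is an interval. If it had positive length, then $\rho(x)=\beta x$ on it. A small nonzero perturbation of the slope there, with mean zero, would make (8) positive.

So the set has at most one point, and $\rho'$ is constantly 0 or 1 on each side of it. Since $0<m<1$, the maximizer is $(x-t)_+$ or $\min(x,\theta)$.

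**Step 4: Comparing the candidates.** Direct computation gives
$$H_L(m)=m-mt\,\nu(t),\qquad H_U(m)=m-(1-m)\theta\,\nu(\theta),$$
$$H_L'(m)=\frac{2\nu(t)}{t+\nu(t)},\qquad H_U'(m)=\frac{2\theta}{\theta+\nu(\theta)}.$$
Let $\Delta=H_L-H_U$. Then $\Delta(1-m)=-\Delta(m)$, and $\Delta'$ has the sign of $\nu(t)\nu(\theta)-t\theta$.

Suppose $\Delta(m)=0$ with $0<m\le1/2$. Since $\gamma$ is strictly decreasing,
$$H_U(m)<(1-m)\theta^2+m\theta^2/3\le\tfrac43(1-m)\theta^2 .$$
A nonnegative variable $Y$ with a decreasing density is a mixture of uniform variables on intervals $[0,b]$, so $EY^2\ge\frac43(EY)^2$. Applying this to $G-t$ given $G>t$ yields $H_L(m)\ge\frac43m\,\nu(t)^2$. Hence
$$(1-m)\theta^2>m\,\nu(t)^2 .$$
Also, $\Delta(m)=0$ says that $mt\,\nu(t)=(1-m)\theta\,\nu(\theta)$. Multiplying the last two relations gives $t\theta>\nu(t)\nu(\theta)$, so $\Delta'(m)<0$.

A continuously differentiable function whose derivative is negative at every zero has at most one zero on an interval. As $\Delta(1/2)=0$, we conclude that $\Delta>0$ on $(0,1/2)$ and $\Delta<0$ on $(1/2,1)$.

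The derivative formulas show that $H_L$ and $H_U$ are strictly convex, and both tend to zero with $m$. This gives the monotonicity claims. Finally, Cauchy–Schwarz gives $E\rho^2>m^2$ for nonlinear $\rho$, so $\Gamma(1/2)>1/2$. ∎

### B.4 Proof of Proposition 4

We first show that, for fixed $\kappa\ge0$,
$$\min\{S/P,\,2\}\ \text{ is nondecreasing in }c. \tag{10}$$
For $0<R<2$ and $y=c-\kappa$,
$$\partial_c(S-RP)=\bar\Phi(y)\,\big[(2-R)y+2\kappa-R\,\nu(y)\big].$$
The bracket is strictly increasing, and $S-RP$ vanishes at $c=0$. So if $S-RP\ge0$ at some $c>0$, the same holds at all larger $c$. This proves (10).

**(a)** For each $\kappa\ge0$ there is a unique $c$ with $P=\delta$. Along this curve $S$ is continuous, $S\le\delta$ at $\kappa=0$ by (7), and $S\to\infty$ as $\kappa\to\infty$. So $P=S=\delta$ has a solution, say at $\kappa_0$. It is unique by the remark after Lemma 7.

Any feasible pair has $S\ge P$. By (10) we can raise its $c$ until $P=\delta$ while keeping $S\ge\delta$. If its $\kappa$ were below $\kappa_0$, Lemma 7 at $\kappa_0$ would give $S<\delta$. So $\kappa^\circ=\kappa_0$.

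**(b)** On $\{\kappa\ge0:\Phi(\kappa)\le\delta\}$, the left side of (3) is continuous and strictly increasing. It is below one at $\kappa=0$ and above one near the right end. This gives $\kappa_h$ and $m_h<1$. The pair $(\kappa_h,\infty)$ is feasible.

By Lemma 7, feasible pairs with $\kappa\le\kappa_h$ have $c\ge E(Z-\kappa_h)_+$. They form a compact set when $c=\infty$ is included, so the minimum is attained. At $\kappa=0$ we have $S\le P$ and $\Gamma(P/\delta)<1$, so $\kappa^\circ>0$. If the last constraint were slack at an optimal pair, we could decrease $\kappa$.

**(c) and (d)** If $m_h\le1/2$, then (3) gives $\kappa_h\ge\kappa_\star$, so $\delta\ge2\Phi(\kappa_h)\ge\delta_\star$. If $m_h\ge1/2$, all these inequalities reverse. They are strict when $m_h\ne1/2$. So $m_h-1/2$ and $\kappa_\star-\kappa_h$ both have the sign of $\delta_\star-\delta$. Part (d) follows, because $P\le\Phi(\kappa^\circ)\le\Phi(\kappa_h)$ at an optimal pair.

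Now let $1/2<\delta\le\delta_\star$, and take a feasible pair with $m=P/\delta$. Recall that $1/\Gamma(1/2)<2$.

- If $m\le1/2$, then (10) gives $r(\kappa)\ge1/\Gamma(1/2)$. So $\kappa\ge\kappa_\star\ge\kappa_h$, and the last inequality is strict for $\delta<\delta_\star$.
- If $m>1/2$ and $\kappa<\kappa_h$, then (10) gives $r(\kappa)\ge1/\Gamma(m)\ge1/\Gamma(\Phi(\kappa)/\delta)$. This contradicts $\kappa<\kappa_h$.

This proves (c). ∎

### B.5 Proof of Corollary 11

Let $\ell=\ln\delta$. Given $G>t$, the variable $t(G-t)$ converges, with its moments, to a standard exponential as $t\to\infty$. Hence $\Gamma(m)\sim2/t^2\sim1/\ln(1/m)$ as $m\to0$.

*Lower bound.* Fix $x,y>0$. Define $\kappa$ by $\bar\Phi(\kappa)=y/(\ell\ln\ell)$, and let $c=x/\kappa$. Then
$$\kappa^2\sim2\ln\ell,\qquad S\sim c^2,\qquad P\sim\bar\Phi(\kappa)(e^x-1),\qquad \Gamma(P/\delta)\sim1/\ell .$$
The pair is therefore feasible for large $\delta$ whenever $y<x^2/(2(e^x-1))$.

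*Upper bound.* Let $(\kappa,c)$ be optimal. Then $P\le S\,\Gamma(1/\delta)=(1+o(1))S/\ell$.

By (7) and $EA=E[A'\bar\Phi/\varphi]$, we have $S/P\le1+\kappa\Phi(\kappa)/\varphi(\kappa)$. So $\kappa\to\infty$. The lower bound gives $\kappa^2\le(2+o(1))\ln\ell$. Since $S\le1+\kappa^2$, it follows that $P\to0$, and hence $c\le\kappa$ for large $\delta$.

Put $x=c(\kappa-c/2)$. Integrating $\varphi(y)/\bar\Phi(y)\ge y$ over $[\kappa-c,\kappa]$ gives $P\ge\bar\Phi(\kappa)(e^x-1)$. With $S\le c^2$, we obtain
$$\bar\Phi(\kappa)\le\frac{1+o(1)}{\ell\,(\kappa-c/2)^2}\cdot\frac{x^2}{e^x-1}. \tag{11}$$
Thus $\bar\Phi(\kappa)=O(1/\ell)$, and so $\kappa^2\sim2\ln\ell$. Comparing (11) with the lower bound shows that $x$ is bounded, so $c\to0$. Now (11) gives $\bar\Phi(\kappa)\le(c_0+o(1))/(\ell\ln\ell)$. ∎
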